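# A SHARP TRADE-OFF BETWEEN STABILITY AND COMPLEXITY IN EXPECTED RESIDUAL MINIMIZATION FOR STOCHASTIC MIXED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected residual minimization (ERM) method replaces a stochastic mixed variational inequality problem by the minimization of a mean residual, and leaves the choice of the residual open. We study the worst-case number of operator evaluations under the best possible choice, for monotone Lipschitz operators and feasible sets in the unit ball of $R^n$. We consider bounded residuals that dominate a fixed power function of the natural residual. Such a residual is called $b$-stable if it separates points with natural residual at most $2^{-b}$ from points with natural residual above a fixed constant. For every $b$-stable residual with $b\le n$, convex or not, problems with two scenarios require $n^{-O(1)}\exp(\Omega(n/b))$ evaluations at a suitable inverse polynomial accuracy. Conversely, for every $b$ between a constant and $n$, we construct a $b$-stable residual with sixth-power growth whose ERM problem can be solved to accuracy $\delta$ with $\exp(O(n/b))\,\mathrm{poly}(n,1/\delta)$ evaluations. The lower bound holds without any stability assumption if operator values are available only to $b$ binary digits. In that model it is sharp up to a factor $\log^3 n$ in the exponent, once $b$ exceeds a multiple of $\log^3 n$.

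**Key words:** *stochastic mixed variational inequality problem, expected residual minimization, merit function, monotone operator, oracle complexity, inexact oracle.*

**Mathematics Subject Classification:** *90C15, 90C33, 90C60*

## 1 Introduction

Let $S\subseteq R^n$ be closed and convex, let $g$ be a convex function, and let $f:R^n\to R^n$ be a mapping. The mixed variational inequality problem MVIP$(f,g,S)$ asks for a point $x\in S$ with

$$\langle f(x),y-x\rangle+g(y)-g(x)\ge 0,\quad \forall y\in S.$$

In the stochastic problem (SMVIP), the mapping $f(\cdot,\xi)$ depends on a random element $\xi$, and $x$ must be chosen before $\xi$ is observed. The scenarios usually have no common solution. The expected residual minimization (ERM) method therefore selects a residual $\rho_f\ge0$ whose zeros are the solutions of MVIP$(f,g,S)$, and solves

$$\min_{x\in S}\ \theta(x):=E[\rho_{f(\cdot,\xi)}(x)].\tag{1.1}$$

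The method is due to Chen and Fukushima [10], and Luo and Lin [15] developed it for variational inequalities. Chen, Lin and Yang [9] treated the SMVIP with the regularized gap function (see [13, 21]). They motivate (1.1) by the low sensitivity of its solutions, and they study the sample size needed to approximate it. Their model is nonconvex outside a class of affine problems, so their rates concern stationary points. The convexity results in [1, 11] also concern affine data. The dual gap function [12] is always convex, but its evaluation is itself a nonconcave maximization problem.

This raises a question about the method itself. For nonlinear monotone scenarios, is there *any* residual that is insensitive to small errors in the operator and makes (1.1) globally solvable at reasonable cost?

We answer this question for bounded residuals with polynomial growth, at inverse polynomial accuracy. If the residual must tolerate errors of size $2^{-b}$, in the weak sense of Definition 2.2, then the least possible number of operator evaluations is

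$$\exp\big(\Theta(n/b)\big)$$

up to factors polynomial in $n$, for $b$ between a constant and $n$. Theorem 5.4 gives the precise statement. Thus polynomial complexity is possible exactly when $b=\Omega(n/\log n)$. The lower bound needs only two scenarios, and it does not assume that the residual is convex, continuous or computable. It also shows that a polynomial method must read the operator to $\Omega(n/\log n)$ digits, whichever residual of polynomial growth it uses.

By contrast, a single monotone problem is solved with polynomially many evaluations by the ellipsoid method [16, 19]; see [2] for a recent extension. Logarithmically many digits suffice for this at inverse polynomial accuracy (see Lemma 5.1). They also suffice for convex minimization, where the tolerable noise is studied in [6, 20]. The exponential query bound in [7] concerns min-max problems without monotonicity. We know of no published bound for ERM that is uniform over the choice of the residual.

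Several ideas in the proofs come from elsewhere. Hiding a random direction is a standard device in oracle complexity [19]. Recovering optimal values from optimizers is the envelope argument of Milgrom and Segal [18]. Our convexification is a functional version of the $L_p$ centroid body of Lutwak and Zhang [17]. Sampling from nearly log-concave densities goes back to Applegate and Kannan [3], and heavy-tailed densities similar to ours are sampled in [8].

Section 2 defines residuals, stability and the oracle model. Section 3 proves the lower bound. Section 4 constructs residuals with prescribed stability, and Section 5 solves their ERM problems and combines the bounds.

We write $B$ for the closed Euclidean unit ball, $\Pi_D$ for the projection onto a closed convex set $D$, and $t_+=\max\{t,0\}$. Let $\mathcal M$ be the class of monotone, 1-Lipschitz mappings $f:R^n\to R^n$ with $\|f(0)\|\le1$. The following assumptions hold throughout.

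**Assumption 1.1 (A1).** We have $n\ge2$. The set $S\subseteq B$ is nonempty, closed and convex. The function $g$ is proper, lower semicontinuous, convex and finite on $S$.

**Assumption 1.2 (A2).** The mapping $f(x,\cdot)$ is measurable for every $x$, and $f(\cdot,\xi)\in\mathcal M$ for every $\xi$.

## 2 Residual Functions for SMVIP

As in [9], define the restricted proximal map and the natural residual by

$$p^\alpha(z):=\arg\min_{y\in S}\Big\{g(y)+\frac\alpha2\|y-z\|^2\Big\},\qquad h_f(x):=x-p^1(x-f(x)).$$

The map $p^\alpha$ is nonexpansive. The solutions of MVIP$(f,g,S)$ are the zeros of $h_f$, and they exist by Brouwer's theorem. Note that $\|h_f\|\le2$ on $S$.

**Definition 2.1.** Let $\omega:(0,2]\to(0,1]$ be nondecreasing. A *residual with growth $\omega$* is any assignment of a function $\rho_f:S\to[0,1]$ to each $f\in\mathcal M$ such that

$$\rho_f(x)=0\ \text{ if }h_f(x)=0,\qquad \rho_f(x)\ge\omega(\|h_f(x)\|)\ \text{ otherwise}.$$

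The function $\rho_f$ may depend on the whole mapping $f$ in an arbitrary way.

**Definition 2.2.** Let $b$ be a positive integer. A residual with growth $\omega$ is *$b$-stable* if, for all $f\in\mathcal M$ and $x\in S$,

$$\|h_f(x)\|\le2^{-b}\quad\Longrightarrow\quad\rho_f(x)\le\tfrac12\,\omega(1/400).$$

If $x$ solves a problem whose operator is uniformly within $2^{-b}$ of $f$, then $\|h_f(x)\|\le2^{-b}$. Stability ensures that such a point is rated clearly better than any point with natural residual at least $1/400$.

**Remark 2.3.** Let $S=B$ and $g=0$, and put $u=x-h_f(x)$. The projection inequality gives $\langle f(x),u-y\rangle\le\langle h_f(x),u-y\rangle$ for $y\in B$. Since $\|f\|\le2$ on $B$, it follows that

$$\langle f(x),x-y\rangle\le4\|h_f(x)\|,\quad\forall x,y\in B.\tag{2.1}$$

Hence the gap function, the dual gap function and the regularized gap function with $\alpha=1$ are at most $4\|h_f\|$. They are at least $\|h_f\|^2/4$, as the test point $y=x-h_f(x)/2$ shows. After division by 8, all three are $b$-stable residuals with $b$ independent of $n$.

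**Definition 2.4.** An algorithm knows $S$, $g$ and the rule $\rho$, and learns about a scenario $f$ through *queries* at points $u\in R^n$. An *exact oracle* returns $f(u)$. A *$b$-digit oracle* returns $\tilde f(u)$, where $\tilde f$ is a Borel mapping with $\sup\|\tilde f-f\|\le2^{-b}$; the algorithm must work for every such $\tilde f$. Algorithms are measurable and may be adaptive and randomized. Only queries are counted.

An algorithm *solves the two-scenario problem to accuracy $\delta$* if, given $\lambda\in(0,1)$ and oracles for any $f_1,f_2\in\mathcal M$, it returns with probability at least $2/3$ a $\delta$-minimizer of

$$\lambda\rho_{f_1}+(1-\lambda)\rho_{f_2}$$

on $S$. Here a $\delta$-minimizer is a point whose value is within $\delta$ of the infimum.

## 3 Lower Bound for Arbitrary Residuals

In this section $S=B$ and $g=0$. We construct a sequence of two-scenario problems whose first member has a large optimal value and whose last member has a small one. An algorithm with few queries would force the optimal value never to drop appreciably along the sequence.

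Algorithms return points rather than values, so we need the following discrete envelope lemma.

**Lemma 3.1.** *Let $\phi,\phi',\psi:B\to[0,1]$ satisfy $\inf\phi=\inf\phi'=0$. Let $t>0$ and let $L$ be a positive integer. Suppose that, for each $i=1,\dots,L$, the functions $\phi+(it/L)\psi$ and $\phi'+(it/L)\psi$ have a common $\eta$-minimizer $u_i$. Then*

$$|\inf(\phi+t\psi)-\inf(\phi'+t\psi)|\le t/L+2L\eta.$$

*Proof.* Put $d=t/L$, $z_i=\inf(\phi+id\psi)$ and $z_i'=\inf(\phi'+id\psi)$. Then $z_1\le d$ and $z_0'=0$. Testing with $u_i$ gives

$$z_{i+1}\le z_i+d\psi(u_i)+\eta,\qquad z_i'\ge z_{i-1}'+d\psi(u_i)-\eta.$$

Summation yields $z_L-z_L'\le d+2L\eta$. The reverse inequality follows by symmetry. □

Next we make distant queries uninformative. Let $\chi$ equal 1 on $[0,2]$, equal 0 on $[3,\infty)$, and be linear in between. For $F\in\mathcal M$, put

$$\widehat F(u):=\tfrac1{13}\big[\chi(\|u\|)F(u)+8(u-\Pi_Bu)\big].$$

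Thus $\widehat F=F/13$ on $B$, and $\widehat F$ does not depend on $F$ outside $3B$.

**Lemma 3.2.** *If $F\in\mathcal M$, then $\widehat F\in\mathcal M$.*

*Proof.* We have $\|F\|\le4$ on $3B$, so the Jacobian of the bracket has norm at most $1+4+8$ almost everywhere. A Lipschitz mapping is monotone if the symmetric part of its Jacobian is positive semidefinite almost everywhere. The only term that can violate this comes from differentiating $\chi$. It has norm at most 4 and occurs only for $2<\|u\|<3$. There the Jacobian of $8(u-\Pi_Bu)$ is symmetric with eigenvalues at least 4. □

Fix an integer $b\ge1$, and set

$$\tau=\frac1{4\sqrt b},\qquad T=8b,\qquad\zeta=\frac{\tau^2}4,\qquad s_k=\frac25+k\tau^2,\qquad\sigma_k=\frac18\exp(8k\tau^2).$$

Then $s_T=9/10$ and $\sigma_T>6$. Define $\gamma(s)=s^b/b$ for $0\le s\le1$, and $\gamma(s)=s-1+1/b$ for $s\ge1$. This function is continuously differentiable, and

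$$0\le\gamma'(s)\le1,\qquad\gamma(s)\le s,\qquad s\gamma'(s)\le b\gamma(s).\tag{3.1}$$

A *path* consists of unit vectors $a_0,\dots,a_T$ and unit vectors $v_k\perp a_k$, $0\le k<T$, with

$$a_{k+1}=a_k\cos\tau+v_k\sin\tau.$$

Put $v_k'=-a_k\sin\tau+v_k\cos\tau$, which is orthogonal to $a_{k+1}$. Associate with the path the mappings and half-spaces

$$F_k(u):=\frac1{24}\,\gamma\Big(\frac{(\langle u,a_k\rangle-1/8)_+}{\sigma_k}\Big)a_k,\qquad D_k:=\{u:\langle u,a_k\rangle\ge s_k\}.$$

For a closed convex set $D$, let $G_D(u):=u-\Pi_Du$. Clearly $F_k\in\mathcal M$, and $G_D\in\mathcal M$ whenever $D$ meets $B$.

We now join consecutive members. Let

$$D_k^*:=D_{k+1}\cap\{u:\langle u,a_k\rangle\ge s_k+\zeta\},\qquad E_k:=\{u:\langle u,a_k\rangle\le\tfrac18,\ \langle u,a_{k+1}\rangle\le\tfrac18\}.$$

Write $a(\vartheta)=a_k\cos\vartheta+v_k\sin\vartheta$. For $u\notin E_k$, there are unique $d>0$ and $\vartheta\in[0,\tau]$ with $u-\Pi_{E_k}u=d\,a(\vartheta)$. Define

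$$F_k^*(u):=\frac1{24}\,\gamma\Big(\frac d{\sigma_k\exp(8\tau\vartheta)}\Big)a(\vartheta),$$

and put $F_k^*=0$ on $E_k$.

**Lemma 3.3.** *We have $F_k^*\in\mathcal M$. Moreover:*

(i) *$F_k^*=F_k$ on the slab $\Sigma_k:=\{u:|\langle u,v_k\rangle|\le\tau/16\}$;*

(ii) *$F_k^*=F_{k+1}$ and $G_{D_k^*}=G_{D_{k+1}}$ on the slab $\Sigma_k':=\{u:|\langle u,v_k'\rangle|\le\tau/16\}$.*

*Proof.* The mapping $F_k^*$ is continuous and vanishes at the origin. It equals $F_k$ where $\vartheta=0$ and $F_{k+1}$ where $\vartheta=\tau$. In the remaining sector, $(d,\vartheta)$ are polar coordinates about the edge of $E_k$, and the other $n-2$ coordinates play no role. Put $\sigma=\sigma_k\exp(8\tau\vartheta)$ and $s=d/\sigma$. In the orthonormal frame $(a(\vartheta),a'(\vartheta))$, the Jacobian is

$$\frac1{24\sigma}\begin{pmatrix}\gamma'(s)&-8\tau\gamma'(s)\\0&\gamma(s)/s\end{pmatrix}.$$

Its norm is at most $(1+8\tau)/(24\sigma)\le1$. Its symmetric part is positive semidefinite, because (3.1) gives

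$$(8\tau\gamma'(s))^2=\frac4b\,\gamma'(s)^2\le4\gamma'(s)\frac{\gamma(s)}s.$$

Hence $F_k^*\in\mathcal M$.

Let $u\in\Sigma_k$, and let $u'$ be its projection onto $\{\langle\cdot,a_k\rangle\le1/8\}$. Then

$$\langle u',a_{k+1}\rangle\le\tfrac18\cos\tau+\tfrac\tau{16}\sin\tau\le\tfrac18\big(\cos\tau+\tan(\tau/2)\sin\tau\big)=\tfrac18.$$

Thus $u'=\Pi_{E_k}u$, which proves (i). The first assertion of (ii) follows in the same way from $a_k=a_{k+1}\cos\tau-v_k'\sin\tau$. Finally, for $u\in\Sigma_k'$ and $u'=\Pi_{D_{k+1}}u$,

$$\langle u',a_k\rangle\ge s_{k+1}\cos\tau-\tau^2/16\ge s_k+\zeta.$$

Therefore $u'=\Pi_{D_k^*}u$. □

Let $\rho$ be a residual with growth $\omega$. Set

$$\omega_0=\omega(10^{-5}/b),\qquad\omega_1=\omega(1/400),\qquad\mu=2/\omega_0,$$

and define

$$\Theta(F,D):=\inf_{u\in B}\big\{\rho_{\widehat F}(u)+\mu\,\rho_{\widehat{G_D}}(u)\big\}.$$

**Lemma 3.4.** *Let $F\in\mathcal M$, and let $D$ be one of the sets $D_k$ or $D_k^*$. Then*

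$$\inf\{\rho_{\widehat F}(u):u\in B,\ d(u,D)\le\zeta\}\le\Theta(F,D)\le\inf\{\rho_{\widehat F}(u):u\in B\cap D\}.\tag{3.2}$$

*Proof.* Every point of $B\cap D$ solves the problem with operator $\widehat{G_D}$. This gives the second inequality, and also $\Theta(F,D)\le1$.

The set $D$ contains the ball of radius $1/20$ about $a_k$. By the projection inequality, $\langle G_D(u),u-a_k\rangle\ge d(u,D)/20$. Hence (2.1) gives

$$\|h_{\widehat{G_D}}(u)\|\ge d(u,D)/1040,\quad\forall u\in B.$$

If $d(u,D)>\zeta=1/(64b)$, the right side exceeds $10^{-5}/b$, so $\mu\rho_{\widehat{G_D}}(u)\ge2$. Such points do not affect the infimum defining $\Theta$, and the first inequality follows. □

**Theorem 3.5.** *Let $S=B$ and $g=0$. Let $\rho$ be any residual with growth $\omega$, let $b\ge1$ be an integer, and put*

$$\delta_b:=10^{-6}\,b^{-2}\,\omega(10^{-5}/b)^4.\tag{3.3}$$

*Suppose that either*

(a) *$\rho$ is $b$-stable and the oracle is exact, or*

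(b) *the oracle has $b$ digits.*

*Then every algorithm that solves the two-scenario problem to accuracy $\delta_b$ makes more than $\delta_b\exp(10^{-6}n/b)$ queries in the worst case.*

*Proof.* Suppose that an algorithm makes at most $Q\le\delta_b\exp(10^{-6}n/b)$ queries. Let $L=\lceil201b/\omega_0^2\rceil$, so that $L\le202b/\omega_0^2$ and $\delta_b\le1/(4L^2)$. A *run on $(F,D)$* is a run with exact answers for the scenarios $\widehat F$ and $\widehat{G_D}$. We use the $2L$ weights $\lambda$ for which the objective is proportional to

$$\rho_{\widehat F}+\frac{i\mu}L\,\rho_{\widehat{G_D}}\quad\text{or}\quad\rho_{\widehat{G_D}}+\frac i{\mu L}\,\rho_{\widehat F},\qquad i=1,\dots,L.$$

*Step 1: comparison of two problems.* Consider two pairs $(F,D)$ and $(F',D')$ with $F=F'$ or $D=D'$. Suppose that, for each of the $2L$ weights, runs on the two pairs with the same random seed have the same output with probability greater than $2/3$. Each run fails with probability at most $1/3$. Hence the two objectives have a common $\delta_b$-minimizer for every weight.

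If $D=D'$, apply Lemma 3.1 with $t=\mu$ and $\eta=2\mu\delta_b$. If $F=F'$, apply it with $t=1/\mu$ and $\eta=2\delta_b$, and multiply the result by $\mu$. In both cases,

$$|\Theta(F,D)-\Theta(F',D')|\le\mu/L+4L\mu\delta_b\le2\mu/L=:\Delta.\tag{3.4}$$

Our choice of $L$ gives

$$(3T+1)\Delta\le\frac{100b}{\omega_0L}<\frac{\omega_0}2\le\frac{\omega_1}2.\tag{3.5}$$

*Step 2: choice of the path.* Take $a_0$ uniformly on the unit sphere and, successively, take $v_k$ uniformly on the unit sphere of $a_k^\perp$. The law of the path is orthogonally invariant. Hence, given $a_{k+1}$, the vector $v_k'$ is uniform on the unit sphere of $a_{k+1}^\perp$.

A run on $(F_k,D_k)$ depends on the path only through $a_k$. We say that a run *leaves* a slab if it queries a point of $3B$ outside that slab. A uniform unit vector $v\in R^d$ satisfies $P\{|v_1|>t\}\le2\exp(-dt^2/2)$; see [4, Lemma 2.2]. With $d=n-1$ and $t=\tau/48$, a run on $(F_k,D_k)$ therefore leaves $\Sigma_k$ with probability at most

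$$\pi_0:=2Q\exp\Big(-\frac{n-1}{73728\,b}\Big).$$

The same bound holds for the event that a run on $(F_{k+1},D_{k+1})$ leaves $\Sigma_k'$.

Counting the weights, there are $4TL$ such events. By Markov's inequality, the probability that one of them has conditional probability at least $1/3$, given the path, is at most

$$12TL\pi_0\le38784\,b^2\omega_0^{-2}\delta_b<1.$$

Fix a path for which all these conditional probabilities are less than $1/3$.

*Step 3: propagation.* By Lemma 3.3, a run on $(F_k,D_k)$ that does not leave $\Sigma_k$ is also a run on $(F_k^*,D_k)$. A run on $(F_{k+1},D_{k+1})$ that does not leave $\Sigma_k'$ is also a run on $(F_{k+1},D_k^*)$ and on $(F_k^*,D_k^*)$.

The $\zeta$-neighborhood of $D_k^*$ lies in $D_k$, so (3.2) gives $\Theta(F_k^*,D_k)\le\Theta(F_k^*,D_k^*)$. Three applications of (3.4) now yield

$$\begin{aligned}\Theta(F_k,D_k)&\le\Theta(F_k^*,D_k)+\Delta\le\Theta(F_k^*,D_k^*)+\Delta\\&\le\Theta(F_{k+1},D_k^*)+2\Delta\le\Theta(F_{k+1},D_{k+1})+3\Delta.\end{aligned}$$

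Consequently,

$$\Theta(F_0,D_0)\le\Theta(F_T,D_T)+3T\Delta.\tag{3.6}$$

*Step 4: the endpoints.* If $u\in B$ and $d(u,D_0)\le\zeta$, then $\langle u,a_0\rangle\ge3/8$. Thus $\widehat{F_0}(u)=\kappa a_0$ with $1/312\le\kappa\le\langle u,a_0\rangle$. It follows that $u-\widehat{F_0}(u)\in B$, so the natural residual at $u$ has norm $\kappa$. By (3.2),

$$\Theta(F_0,D_0)\ge\omega_1.$$

On the other hand, $\sigma_T>6$ implies that $\|F_T\|\le2^{-b}$ on $3B$. In case (a), stability and (3.2) give

$$\Theta(F_T,D_T)\le\rho_{\widehat{F_T}}(a_T)\le\omega_1/2.$$

In case (b), the mapping $\widehat0$ is an admissible oracle for both $\widehat{F_T}$ and $\widehat0$. The argument of Step 1 then gives $\Theta(F_T,D_T)\le\Theta(0,D_T)+\Delta=\Delta$. Either conclusion contradicts (3.5) and (3.6). □

**Remark 3.6.** Suppose that $\omega(\|h_f\|)\le\rho_f\le\bar\omega(\|h_f\|)$, where both moduli are independent of $n$ and $\bar\omega(t)\to0$ as $t\to0$, however slowly. Then Theorem 3.5 applies with a fixed $b$. It gives $\exp(\Omega(n))$ queries at an accuracy independent of $n$. This includes the regularized gap formulation used in [9], over the class $\mathcal M$.

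## 4 Convex Reformulation with Prescribed Stability

We return to general $S$ and $g$. Fix $f\in\mathcal M$ and let $A=f+\partial(g+\iota_S)$, where $\iota_S$ is the indicator function of $S$. This operator is maximal monotone. For $t>0$, put

$$J_t=(I+tA)^{-1},\qquad R_t=I-J_t,\qquad q_t=\tfrac12\|R_t(\cdot)\|^2.$$

Both $J_t$ and $R_t$ are nonexpansive, and $R_t(x)/t\in A(J_tx)$; see [5, Chapter 23]. Since $J_t$ takes values in $S$, the function $q_t$ is 2-Lipschitz and at most 2 on $B$.

The functions $q_t$ need not be convex. Part (i) below shows that they nearly satisfy a subgradient inequality across two different scales.

**Lemma 4.1.** *Let $0<s<t$ and $\kappa=s/t$. For all $x,z\in R^n$:*

(i) $q_t(z)\ge q_s(x)+\langle R_s(x),z-x\rangle-\dfrac{\kappa^2}{2(1-\kappa^2)}\|z-x\|^2$;

(ii) $\kappa\|R_t(x)\|\le\|R_s(x)\|\le\|R_t(x)\|$;

(iii) $\frac12\|h_f(x)\|\le\|R_1(x)\|\le2\|h_f(x)\|$.

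*Proof.* Put $a=R_s(x)$, $w=R_t(z)-a$ and $v=z-x$. Monotonicity of $A$ gives

$$\langle\kappa w-(1-\kappa)a,\ v-w\rangle\ge0.\tag{4.1}$$

Therefore

$$q_t(z)-q_s(x)=\langle a,w\rangle+\tfrac12\|w\|^2\ge\langle a,v\rangle-\frac\kappa{1-\kappa}\langle w,v\rangle+\frac{1+\kappa}{2(1-\kappa)}\|w\|^2.$$

Minimizing the right side over $w$ proves (i).

For $z=x$, inequality (4.1) and the Cauchy–Schwarz inequality give

$$\big(\|a\|-\|R_t(x)\|\big)\big(\|a\|-\kappa\|R_t(x)\|\big)\le0,$$

which is (ii).

For (iii), let $y=J_1x$ and $u=p^1(x-f(x))$. Then $y=p^1(x-f(y))$ and $u=J_1(x-f(x)+f(u))$. Nonexpansiveness gives $\|u-y\|\le\|x-y\|$ and $\|u-y\|\le\|x-u\|$. The triangle inequality completes the proof. □

Fix an integer $m$ with $1\le m\le n$. For each integer $j\ge1$, set

$$\varepsilon=2^{-j},\qquad M=4mj,\qquad K=Mj+1,\qquad t_k=\varepsilon^{-k},\qquad w_k=\frac1M\Big(1-\frac1M\Big)^{k-1}.$$

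Define on $B$

$$V(u)=V_j(u):=\sum_{k=1}^Kw_k\,q_{t_k}(u)+\varepsilon\big(1+\tfrac12\|u\|^2\big).$$

We have $\frac12\le\sum_{k=1}^Kw_k\le1$ and $w_K\le\varepsilon/M$. The function $V$ is 3-Lipschitz, and $\varepsilon\le V\le3$.

**Lemma 4.2.** *For each $x\in B$, there is an affine function $\ell_x$ with $\|\nabla\ell_x\|\le3$ such that*

$$\ell_x\le V\ \text{ on }B,\qquad\ell_x(x)\ge\Big(1-\frac1{2mj}\Big)V(x).$$

*Consequently, the convex function $W=\sup_{x\in B}\ell_x$ satisfies $V/2\le W\le V\le e^{1/(mj)}W$ on $B$.*

*Proof.* Take

$$\ell_x(z)=\sum_{k=1}^Kw_k\big[q_{t_{k-1}}(x)+\langle R_{t_{k-1}}(x),z-x\rangle\big]+\varepsilon\big(1+\tfrac12\|z\|^2-\tfrac12\|z-x\|^2\big).$$

This function is affine, with slope at most $2+\varepsilon$. Since $\varepsilon^2/(1-\varepsilon^2)\le\varepsilon$, Lemma 4.1(i) gives $\ell_x\le V$. Summation by parts, with $w_k-w_{k+1}=w_k/M$, gives

$$V(x)-\ell_x(x)=\sum_{k=1}^Kw_k\big(q_{t_k}(x)-q_{t_{k-1}}(x)\big)\le\frac1M\sum_{k<K}w_kq_{t_k}(x)+2w_K\le\frac{2V(x)}M.$$

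The last assertion uses $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$. □

Evaluating $W$ would require a global search. We therefore replace the condition $\ell\le V$ by a penalty on an integral norm. Let $\nu=6j(n+1)$. For an affine function $\ell$, put

$$\Lambda(\ell):=\Big(\frac1{\operatorname{vol}B}\int_B\ell(u)_+^{\nu}\,V(u)^{-\nu-n-1}\,du\Big)^{1/\nu}.\tag{4.2}$$

The function $\Lambda$ is convex and positively homogeneous. Let $\mathcal L$ be the set of affine functions $a+\langle y,\cdot\rangle$ with $|a|\le2$ and $\|y\|\le1$, and define

$$U_j(x):=\max_{\ell\in\mathcal L}\{\ell(x)-\Lambda(\ell)^2\}.\tag{4.3}$$

**Lemma 4.3.** *The function $U_j$ is convex and 1-Lipschitz, and $V_j^2/64\le U_j\le5V_j^2$ on $B$.*

*Proof.* The first two properties follow from (4.3). Since $\ell_x\le V$, we have $\Lambda(\ell_x)\le\varepsilon^{-(n+1)/\nu}\le2$. For $t=V(x)/16$, the function $t\ell_x$ belongs to $\mathcal L$. Hence

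$$U_j(x)\ge tV(x)/2-4t^2=V(x)^2/64.$$

For the upper bound, let $\ell\in\mathcal L$ and $r=\varepsilon^2/4$. On the ball $(1-r)x+rB\subseteq B$, we have $\ell\ge\ell(x)-2r$ and $V\le2V(x)$. Also $r^n3^{-n-1}\ge2^{-\nu}$. Restricting (4.2) to this ball gives

$$\Lambda(\ell)\ge\frac{(\ell(x)-2r)_+}{4V(x)}.$$

Therefore

$$\ell(x)-\Lambda(\ell)^2\le2r+4V(x)\Lambda(\ell)-\Lambda(\ell)^2\le2r+4V(x)^2\le5V(x)^2.\qquad\square$$

Our residual is

$$\rho^m_f(x):=\frac12\sum_{j=1}^\infty2^{-j}\big(U_j(x)-20\cdot4^{-j}\big)_+.\tag{4.4}$$

It does not depend on the accuracy to which (1.1) will be solved.

**Theorem 4.4.** *Formula (4.4) defines a residual with growth $2^{-27}t^6$. Each $\rho^m_f$ is convex and $\frac12$-Lipschitz. For every integer $J\ge1$ and every $x\in S$,*

$$\|h_f(x)\|\le2^{-7mJ^3}\quad\Longrightarrow\quad\rho^m_f(x)\le2^{-J}.\tag{4.5}$$

*Proof.* By Lemma 4.1(ii) and (iii),

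$$\tfrac1{16}\|h_f(x)\|^2\le V_j(x)\le2t_K^2\|h_f(x)\|^2+\tfrac32\varepsilon.\tag{4.6}$$

If $\|h_f(x)\|\le2^{-7mj^3}$, the right side is at most $2\varepsilon$. By Lemma 4.3, the $j$th term of (4.4) then vanishes. In particular, every term vanishes at every solution. The positive parts in (4.4) are convex and 1-Lipschitz, so each is at most 2 on $B$. This proves convergence of the series, convexity, the Lipschitz bound, the bound $\rho^m_f\le1$ and (4.5).

Now let $t=\|h_f(x)\|>0$, and choose $j$ with $2^{-11}t^2<2^{-j}\le2^{-10}t^2$. By (4.6) and Lemma 4.3, $U_j(x)\ge2^{-14}t^4$, whereas $20\cdot4^{-j}\le2^{-15}t^4$. The $j$th term alone gives $\rho^m_f(x)\ge2^{-27}t^6$. □

A uniform change of size $\eta$ in $f$ on $S$ changes $J_t$ by at most $t\eta$. Hence $\rho^m_f(x)$ depends continuously on $f|_S$, and the expectation in (1.1) is well defined under (A2).

## 5 Sampling Method and Optimal Complexity

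We now solve (1.1) for the residual (4.4). Until Theorem 5.4, all implied constants and polynomials are absolute. The first lemma is the usual ellipsoid argument [16], with the precision made explicit.

**Lemma 5.1.** *Let $x\in B$, $t\ge1$ and $\eta\in(0,1)$. Given an oracle with error at most $\sigma=\eta/(16t^2)$, one can deterministically compute $J_tx$ within $\eta$, using $O(n^2\log^2(2t/\eta))$ queries.*

*Proof.* For any $y$, the point $J_1y$ is the fixed point of

$$z\mapsto p^2\big((y+z-f(z))/2\big).$$

This map is a contraction of $S$ with factor $1/\sqrt2$, because $f$ is monotone and 1-Lipschitz. Thus $O(\log(1/\sigma))$ inexact iterations give $J_1y$ within $2\sigma$.

The mapping $H(y)=y+(t-1)R_1(y)-x$ is 1-strongly monotone and $t$-Lipschitz. Its zero is $y^*=J_tx+R_t(x)/t\in B$, and $J_1y^*=J_tx$. We can evaluate an approximation $\tilde H$ with error at most $2t\sigma=\eta/(8t)$.

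Run the ellipsoid method from $2B$. If a center $y$ satisfies $\|\tilde H(y)\|\le\eta/2$, then $\|y-y^*\|\le5\eta/8$, and we return the computed value of $J_1y$. Otherwise $\|y-y^*\|\ge\eta/(4t)$, and therefore

$$\langle\tilde H(y),y-y^*\rangle\ge\tfrac12\|y-y^*\|^2,\qquad\|\tilde H(y)\|\le2t\|y-y^*\|.$$

The cut $\{z:\langle\tilde H(y),z-y\rangle\le0\}$ then retains the ball of radius $\eta/(16t^2)$ about $y^*$. Each cut reduces the volume of the ellipsoid by a factor $\exp(-\Omega(1/n))$. Hence the method stops after $O(n^2\log(2t/\eta))$ cuts. □

We use two results of Lovász and Simonovits [14]. Say that a probability measure $\pi$ on a convex set has *isoperimetric constant at least $\psi$* if

$$\pi(A_3)\ge\psi\,d(A_1,A_2)\min\{\pi(A_1),\pi(A_2)\}$$

for every measurable partition $A_1,A_2,A_3$ of that set.

(LS1) A log-concave density on a convex body of diameter $D$ has isoperimetric constant at least $1/D$.

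(LS2) Let a lazy reversible Markov chain have kernel $\mathsf P$, stationary law $\pi$ and conductance

$$\Phi=\inf_{0<\pi(Z)\le1/2}\frac1{\pi(Z)}\int_Z\mathsf P(u,Z^c)\,d\pi(u).$$

If its initial law is at most $M_0\pi$, then its total variation distance from $\pi$ after $k$ steps is at most $\sqrt{M_0}\,(1-\Phi^2/2)^k$.

**Lemma 5.2.** *Fix $j$, and let $0<\eta\le1/(100\nu)$ and $0<\beta<1$. Let $\ell=a+\langle y,\cdot\rangle$ with $|a|\le3$ and $\|y\|\le2$. One can estimate $\Lambda(\ell)$ within $O(\eta/\varepsilon)$, with probability at least $1-\beta$, using*

$$\exp(O(n/m))\,\mathrm{poly}(n,1/\varepsilon,1/\eta)\,\log(2/\beta)$$

*queries to an oracle with $O(mj^3+\log(1/\eta))$ digits.*

*Proof.* *Step 1: reduction to sampling.* Apply Lemma 5.1 at $t_1,\dots,t_K$ with tolerance $\varepsilon\eta/10$. This lets us evaluate, at polynomial cost and with the stated number of digits, a fixed Borel function $\tilde V$ satisfying $|\log(\tilde V/V)|\le\eta$.

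Let $\Omega=\{u:\|u\|<1,\ \ell(u)>\varepsilon\eta\}$. By Minkowski's inequality, restricting (4.2) to $\Omega$ changes $\Lambda(\ell)$ by at most $2\eta$. If $\Omega$ is empty, we return zero. Replacing $V$ by $\tilde V$ changes the result by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Also $\Lambda(\ell)\le10/\varepsilon$.

For a function $X$ and $s\in[0,1]$, write $X^{(s)}=1-s+sX$. Let $\pi_s$ be the probability measure on $\Omega$ with density proportional to

$$\phi_s=(\ell^{(s)})^\nu\,(\tilde V^{(s)})^{-\nu-n-1}.$$

It suffices to estimate within $\eta$ the quantity

$$\log\int_\Omega\phi_1=\log\operatorname{vol}\Omega+\int_0^1E_{\pi_s}[\partial_s\log\phi_s]\,ds.$$

The volume requires no queries, and $|\partial_s\log\phi_s|\le L:=20\nu/(\varepsilon\eta)$. Draw $s$ uniformly, and then draw $u$ from a law within total variation distance $\eta/(4L)$ of $\pi_s$. By Hoeffding's inequality, $O(L^2\eta^{-2}\log(2/\beta))$ independent repetitions suffice. It remains to sample from $\pi_s$.

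*Step 2: isoperimetry.* With $W$ from Lemma 4.2, consider

$$\mathcal K=\{(tu,t):u\in\Omega,\ 1/6\le t\le1/W^{(s)}(u)\}\subset R^{n+1}.$$

This set is convex, since the perspective of $W^{(s)}$ is convex. As $\varepsilon/2\le W^{(s)}\le3$, its diameter is at most $6/\varepsilon$. The density $(t\,\ell^{(s)}(u))^\nu$ on $\mathcal K$ is a power of a positive linear function, so it is log-concave.

The map $(tu,t)\mapsto u$ is 9-Lipschitz on $\mathcal K$. By (LS1), the image measure has isoperimetric constant at least $\varepsilon/54$. Integrating over $t$ shows that its density is proportional to

$$(\ell^{(s)})^\nu\,(W^{(s)})^{-\nu-n-1}\Big[1-(W^{(s)}/6)^{\nu+n+1}\Big].$$

The bracket lies in $[1/2,1]$. By Lemma 4.2, the ratio of this density to $\phi_s$ varies over $\Omega$ by a factor at most

$$2\exp\Big((\nu+n+1)\Big(\frac1{mj}+2\eta\Big)\Big)\le3\exp(11n/m).$$

Hence $\pi_s$ has isoperimetric constant at least $\psi:=(\varepsilon/162)\exp(-11n/m)$.

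*Step 3: the random walk.* From $u\in\Omega$, choose a uniformly shifted cubic grid of mesh $\varrho=1/(100L\sqrt n)$. Propose a uniform point $u'$ of the intersection of $\Omega$ with the cell containing $u$. Accept it with probability $\min\{1,\phi_s(u')/\phi_s(u)\}$. The proposal is symmetric and needs no queries. The resulting kernel $\mathsf P$ is reversible with respect to $\pi_s$.

With $V$ in place of $\tilde V$, the function $\log\phi_s$ would be $L$-Lipschitz. Thus $\log\phi_s$ varies by at most $0.04$ within a cell, and each proposal is accepted with probability at least $0.96$. Two points at distance at most $d_0=\varrho/(10\sqrt n)$ share a cell with probability at least $0.9$. Their transition laws therefore have total variation distance less than $1/2$.

Let $\pi_s(Z)\le1/2$. Put

$$A_1=\{u\in Z:\mathsf P(u,Z^c)<\tfrac14\},\qquad A_2=\{u\in Z^c:\mathsf P(u,Z)<\tfrac14\},$$

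and let $A_3$ be the rest of $\Omega$. Then $d(A_1,A_2)\ge d_0$. Either $\pi_s(A_3)\ge\pi_s(Z)/2$, or both $A_1$ and $A_2$ have measure at least $\pi_s(Z)/2$. In both cases $\pi_s(A_3)\ge\psi d_0\pi_s(Z)/2$. By reversibility,

$$\int_Z\mathsf P(u,Z^c)\,d\pi_s(u)\ge\pi_s(A_3)/8.$$

The lazy version of the chain thus has conductance at least $\psi d_0/32$. The uniform law on $\Omega$ is at most $e^{2L+1}\pi_s$. Starting from it, (LS2) gives the required sample after $\exp(22n/m)\,\mathrm{poly}(n,1/\varepsilon,1/\eta)$ steps. □

**Theorem 5.3.** *Assume (A1) and (A2), let $1\le m\le n$, and use the residual $\rho^m$ in (1.1). For $\delta,\beta\in(0,1/2)$, a $\delta$-minimizer can be found with probability at least $1-\beta$ from $O(\delta^{-2}\log(1/\beta))$ independent scenarios and*

$$\exp(O(n/m))\,\mathrm{poly}\big(n,1/\delta,\log(1/\beta)\big)$$

*queries. An oracle with $O(m\log^3(1/\delta)+\log n)$ digits suffices.*

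*Proof.* We use the standard inequality for projected steps $x_{i+1}=\Pi_X(x_i-\alpha y_i)$. If $X$ is closed and convex with diameter at most $D$, $\|y_i\|\le G$ and $\alpha=D/(G\sqrt N)$, then expanding $\|x_{i+1}-z\|^2$ and summing gives

$$\sum_{i=1}^N\langle y_i,x_i-z\rangle\le DG\sqrt N,\quad\forall z\in X.\tag{5.1}$$

Fix a scenario $f$, a point $x\in S$ and an index $j\le J:=\lceil\log_2(1/\delta)\rceil$. Identify affine functions with their coefficient vectors. By differentiation and Hölder's inequality, the second derivative of $\Lambda^2$ in a unit direction is $O(\nu/\varepsilon^2)$ wherever $\Lambda>0$. The function $\Lambda^2$ is continuously differentiable, with zero gradient where $\Lambda=0$. Hence the concave objective in (4.3) has an $O(\nu/\varepsilon^2)$-Lipschitz gradient, which is also of size $O(\nu/\varepsilon^2)$ on $\mathcal L$.

Forward differences and Lemma 5.2, with $1/\eta=\mathrm{poly}(n,1/\delta)$, give this gradient within $\delta$. By (5.1), the average of polynomially many projected ascent steps is an $O(\delta)$-maximizer in (4.3). We obtain $U_j(x)$ within $O(\delta)$. The slope $y^j$ of the approximate maximizer satisfies $\|y^j\|\le1$ and

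$$U_j(z)\ge U_j(x)+\langle y^j,z-x\rangle-O(\delta),\quad\forall z\in B.$$

Replace $y^j$ by zero if the estimate of $U_j(x)$ is below $20\cdot4^{-j}$, and put $y=\frac12\sum_{j\le J}2^{-j}y^j$. The omitted part of (4.4) lies in $[0,\delta]$. Thus $\|y\|\le1/2$ and

$$\rho^m_f(z)\ge\rho^m_f(x)+\langle y,z-x\rangle-O(\delta),\quad\forall z\in S.\tag{5.2}$$

Now take $N$ projected steps on $S$. At step $i$, compute $y_i$ in this way at $x_i$, for a fresh scenario $f_i=f(\cdot,\xi^i)$. Choose the failure probability in Lemma 5.2 so that all estimates are correct with probability at least $1-\beta/2$. Let $x^*$ minimize $\theta$ on $S$. On that event, (5.1) and (5.2) give

$$\frac1N\sum_{i=1}^N\big[\rho^m_{f_i}(x_i)-\rho^m_{f_i}(x^*)\big]\le N^{-1/2}+O(\delta).$$

The $i$th summand lies in $[-1,1]$ and has conditional mean $\theta(x_i)-\theta(x^*)$ given the past. By the Azuma–Hoeffding inequality and convexity, the average $\bar x$ of the iterates satisfies

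$$\theta(\bar x)-\theta(x^*)\le\frac{1+\sqrt{2\log(2/\beta)}}{\sqrt N}+O(\delta)$$

with probability at least $1-\beta$. Take $N=O(\delta^{-2}\log(1/\beta))$ and rescale $\delta$ by a constant. The bounds on queries and digits follow from Lemma 5.2. □

We can now optimize over the choice of the residual. Fix a power function $\omega(t)=\kappa t^q$ with $0<\omega(t)\le2^{-27}t^6$ on $(0,2]$. Consider the two-scenario problem with $S=B$ and $g=0$, at the accuracy $\delta_n$ given by (3.3) with $b=n$. This accuracy is a constant multiple of $n^{-4q-2}$.

Let $Q_{\rm st}(n,b)$ be the least worst-case number of exact queries, over all algorithms and all $b$-stable residuals with growth $\omega$. Let $Q_{\rm pr}(n,b)$ be the least worst-case number of $b$-digit queries, over all algorithms and all residuals with growth $\omega$.

**Theorem 5.4** (Optimal complexity of ERM)**.** *There are constants $c,C>0$, depending only on $\omega$, such that*

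$$n^{-C}e^{cn/b}\le Q_{\rm st}(n,b)\le n^Ce^{Cn/b}\qquad\text{for }C\le b\le n,$$

*and*

$$n^{-C}e^{cn/b}\le Q_{\rm pr}(n,b)\le n^Ce^{Cn(\log n)^3/b}\qquad\text{for }C(\log n)^3\le b\le n.$$

*The lower bounds hold for all $1\le b\le n$. The upper bounds remain valid for every $S$, $g$ and scenario distribution satisfying (A1) and (A2), given independent samples of the scenario.*

*Proof.* For $b\le n$ we have $\delta_n\le\delta_b$, so Theorem 3.5 gives both lower bounds.

By Theorem 4.4, each $\rho^m$ has growth $\omega$. Choose a fixed $J$ with $2^{-J}\le\omega(1/400)/2$, and put $m=\lfloor b/(7J^3)\rfloor$. Then $\rho^m$ is $b$-stable by (4.5), and Theorem 5.3 gives the first upper bound.

At accuracy $\delta_n$, Theorem 5.3 requires at most $C'm(\log n)^3$ digits, where $C'$ depends only on $\omega$. Taking $m=\lfloor b/(C'(\log n)^3)\rfloor$ gives the second upper bound. □

**Remark 5.5.** By Theorem 5.4, $Q_{\rm st}(n,b)$ is polynomially bounded in $n$ if and only if $b=\Omega(n/\log n)$. For inexact data, a polynomial number of queries requires $\Omega(n/\log n)$ digits. Theorem 5.3 with $m$ of order $n/\log n$ shows that $O(n\log^2n)$ digits suffice, and we do not know whether this logarithmic gap can be closed. All the bounds count operator evaluations in the worst case, and the constants have not been optimized. The lower bound uses the nonlinear, nongradient mappings $F_k^*$, so it does not apply to models restricted to affine or gradient scenarios.
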